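# Exact Inference in a Fixed Two-Variable Preference Logic Network without Connectives Is #P₁-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic preference logic networks (PPLNs) define distributions over the rankings of a Herbrand base. We fix a non-ground PPLN and ask how the cost of exact inference grows with the number of constants. In Markov logic, two variables per formula guarantee polynomial time. We show that two-variable PPLNs can be hard even without Boolean connectives. We construct one consistent finite set of infinite-weight rules "atom ≻ atom", with two variables and predicates of arity at most two, such that (i) counting the rankings that obey the rules is #P₁-complete, and (ii) computing the probability of one fixed comparison is #P₁-hard, both under Turing reductions. Counting linear extensions is thus hard for a single sequence of posets that are invariant under all permutations of the constants. For integer or infinite weights, and assuming #P₁ ⊄ FP, we also determine which bounds on variables, arity, and connectives guarantee polynomial-time exact inference: one variable, or arity one and no connectives.

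## 1 Introduction

Preferences are often stated about kinds of things rather than individual items. A user of a restaurant guide may prefer any dinner to any lunch, and may rank a deal that combines a dinner with a lunch between the two. A few such rules describe a ranking problem whose size grows with the number of restaurants.

The PPLNs of Lukasiewicz, Martinez, and Simari [10] suit this setting, since their possible worlds are linear orders of ground atoms. The algorithms in [10] run in polynomial time when the number of statements is bounded, and variables are dealt with by grounding. Grounding, however, turns a bounded number of statements into an unbounded one. This raises the following question: *is inference tractable when the non-ground PPLN is fixed and only the number of constants grows?*

There are reasons to expect so. Two-variable Markov logic is tractable in this sense [17, 18], even with a linear order on the domain [15]. Moreover, if all statements are single comparisons of infinite weight, then inference amounts to counting the linear extensions of a very symmetric poset. The best-known posets of this kind, which come from the Selberg integral, even have product formulas [8]. Nevertheless, we obtain the following results:

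- One fixed two-variable PPLN, consisting only of infinite-weight comparisons of unary and binary atoms, has a #P₁-complete partition function and a #P₁-hard atomic query.
- Modulo suitable primes and up to a computable factor, such comparisons simulate every two-variable PPLN over unary predicates. This elimination of connectives is our main tool.
- For integer or infinite weights, and assuming #P₁ ⊄ FP, we classify the fragments obtained by bounding the number of variables, bounding the arity, and allowing or forbidding connectives.

Section 2 collects background, and Section 3 defines non-ground PPLNs and states the results. Section 4 encodes computations using connectives, and Section 5 removes the connectives. Section 6 treats the tractable cases. We compare with earlier work in Section 7 and list open questions in Section 8.

## 2 Preliminaries on Counting

The class #P₁ consists of the functions that count the accepting paths of a polynomial-time nondeterministic Turing machine with unary input [16]. Hardness always refers to polynomial-time Turing reductions. There is a #P₁-complete function [16, 2]; we fix one and call it $F$. If #P₁ ⊆ FP, then E = NE [3].

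Consider a strict partial order $\succ$ on $M$ elements with $L$ linear extensions. Its *order polytope* consists of the points $z\in[-1,1]^M$ with $z_a>z_b$ whenever $a\succ b$. Each linear extension contributes one simplex, so the volume is $2^ML/M!$ [13].

For a prime $p$, let $\mathbb Z_{(p)}$ be the ring of rationals with denominator prime to $p$. Congruences modulo $p$ are taken in this ring, coefficientwise for polynomials. We use the prime number theorem for progressions [5]: for fixed coprime $D$ and $r$, the sum of $\ln p$ over the primes $p\le x$ with $p\equiv r \pmod D$ is asymptotic to $x/\varphi(D)$.

## 3 Non-Ground PPLNs

**Syntax.** We fix a finite set of predicate symbols. The constants are $1,\dots,n$, and $\mathcal H_n$ is the resulting Herbrand base.

**Definition 1** An *atomic statement* has the form $A\succ B$, where $A$ and $B$ are atoms whose arguments are variables. A *statement* is a Boolean combination of atomic statements. A *PPLN* is a finite set of pairs $(\phi,w)$, where $\phi$ is a statement and $w\in\mathbb Z\cup\{\infty\}$.

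Statements of weight $\infty$ are called *crisp*. A PPLN is *crisp* or *atomic* if all its statements are. It is *unary* if all predicates have arity one, and *two-variable* if each statement has at most two variables.

**Semantics.** A *world* is a linear order $\succ$ on $\mathcal H_n$. A *grounding* of a statement replaces its variables by constants, which need not be distinct; $A\succ A$ is false. A world is *admissible* if it satisfies all groundings of all crisp statements. Its score $\mathit{sc}(\lambda)$ is the total weight of the groundings of the other statements that it satisfies.

**Queries.** A *query* $Q$ is a fixed ground statement. We put

$$Z_P(n,Q;t)=\sum_{\lambda\text{ admissible},\ \lambda\models Q}t^{\mathit{sc}(\lambda)},\qquad \Pr\nolimits_{P,n}(Q)=\frac{Z_P(n,Q;e)}{Z_P(n;e)},$$

where omitting $Q$ means summing over all admissible worlds. This is the semantics of [10] applied to the grounding, with $\infty$ read as a constraint.

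*Exact inference* for $(P,Q)$ takes $n$ in unary and returns this probability as a quotient of two integer polynomials in $e$, given by their coefficient lists. As $e$ is transcendental, the answer determines the rational function $Z_P(n,Q;t)/Z_P(n;t)$. For a crisp PPLN, the two sums are integers, written $L_P(n,Q)$ and $L_P(n)$, and the answer is simply a rational number.

**Example 2** The user of Section 1 is described by the crisp statements

$$\mathit{dinner}(X)\succ \mathit{deal}(X,Y),\qquad \mathit{deal}(X,Y)\succ \mathit{lunch}(Y).$$

The admissible worlds are the linear extensions of a poset on $n^2+2n$ elements. Let $d_x$ and $l_y$ be the coordinates of the dinners and lunches in its order polytope. Integrating out the deals leaves $\prod_{x,y}(d_x-l_y)$ on the region where all dinners are above all lunches. Thus binary atoms act as polynomial factors on the unary ones. ■

**Complexity Results.** Our main result is the following.

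**Theorem 1** *There is a crisp, atomic, two-variable PPLN $P^*$ over unary and binary predicates, with an acyclic grounding for every $n$, and a query $Q^*$ of the form $a(1)\succ b(1)$, such that:*

(a) *the number $L_{P^*}(n)$ of linear extensions of the grounding is #P₁-complete;*

(b) *exact inference for $(P^*,Q^*)$ is #P₁-hard;*

(c) *exact inference remains #P₁-hard if all weights in $P^*$ are replaced by 1.*

The difficulty lies in exactness. The probability in (b) is a ratio of two numbers of linear extensions, so it has a fully polynomial randomized approximation scheme [1, 4]. The next two results cover the remaining fragments.

**Theorem 2** *There are a unary two-variable PPLN with weights in $\{1,\infty\}$ and an atomic query for which exact inference is #P₁-hard.*

**Theorem 3** *Suppose that each statement of $P$ either has at most one variable, or is atomic with at most one variable in each of its two atoms. Then, for every fixed query $Q$, both $Z_P(n,Q;t)$ and $Z_P(n;t)$ are computable in time polynomial in $n$.*

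**Corollary 4** *Assume #P₁ ⊄ FP, and let $v,a\ge1$. Consider the PPLNs with at most $v$ variables per statement and predicates of arity at most $a$, with connectives either allowed or forbidden. Exact inference takes polynomial time for all these PPLNs and all fixed queries iff $v=1$, or $a=1$ and connectives are forbidden.*

## 4 Hardness via Queue Automata

We first write $F$ as a count of runs, and then describe runs by a unary PPLN.

**Definition 3** A *queue automaton* has finitely many states, some initial and some final, and finitely many transitions. A transition has a source, a target, and an action: enqueue a given symbol, dequeue a given symbol, or idle. A *run* is a path of transitions from an initial to a final state whose actions can be executed starting and ending with the empty queue. We write $G(n)$ for the number of runs of length $n$.

The reduction in Section 5 yields only one residue for each $n$. We therefore need $G$ to be constant on long intervals.

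**Lemma 1** *There are a queue automaton and an integer $K$ such that, for all large $k$:*

(a) *$G(n)$ has the same value $G_k$ for all $n\in[3K^k,6K^k]$, and $\ln(G_k+1)=o(K^k)$;*

(b) *$F(1),\dots,F(2^k)$ are computable from $G_k-G_{k-1}$ in time $2^{O(k)}$.*

**Proof.** Choose an integer $a$ such that $F(m)<B_k:=2^{2^{ak}}$ whenever $k\ge1$ and $m\le2^k$. The values in (b) are base-$B_k$ digits of

$$\Phi(k)=\sum_{m=1}^{2^k}F(m)\,B_k^m.$$

A nondeterministic machine with input $1^k$ can guess $m$, guess $m2^{ak}$ further bits, and run the machine for $F$ on $1^m$. It has $\Phi(k)$ accepting paths and takes time $2^{O(k)}$. As usual, a queue automaton simulates one step of a machine by rotating its configuration through the queue. It branches only where the machine does, so the number of accepting paths is preserved.

Our automaton guesses $k\ge1$ by enqueuing $k$ marks, simulates this machine while keeping the marks, and on acceptance erases everything else. This takes at most $2^{bk}$ steps, for some integer constant $b\ge1$. Put $K=2^{b+3}$. The automaton then enqueues one token and performs $k$ deterministic rounds, each of which removes a mark and replaces every token by $K$ tokens. Finally, it empties the queue and enters its only final state, whose only outgoing transition is an idle loop.

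The number of steps before this loop is at least $K^k$ and at most

$$2^{bk}+O(k^2)+\sum_{j=1}^k(K^{j-1}+K^j)+K^k,$$

which is below $3K^k$ for large $k$. Since $K>6$, the runs of any length in $[3K^k,6K^k]$ are exactly the padded accepting computations whose guess is at most $k$. Hence $G_k=\Phi(1)+\dots+\Phi(k)$, which gives (b). These computations branch only in their first $2^{bk}$ steps, so $\ln(G_k+1)=O(2^{bk})=o(K^k)$. □

The next construction obtains existential quantification from a negative weight, following the idea of [18].

**Lemma 2** *For every queue automaton, there are a unary two-variable PPLN $P$ with weights in $\{1,\infty\}$ and a query $Q=(b_1(1)\succ b_2(1))$ such that, for all $n\geq 1$,*

$$Z_P(n;-1)=n!\,(G(n)+1),\qquad Z_P(n,Q;-1)=n!.$$

**Proof.** Add a new state that is both initial and final, and whose only incident transition is an idle loop $\star$. This adds exactly one run of each length.

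The predicates are $b_1,\dots,b_d$ and $\mathit{top}_i,\mathit{bot}_i,\mathit{plug}_i$ for $i=1,2$. A *label* is a triple $(\delta,f_1,f_2)$ consisting of a transition and two flags in $\{0,1\}$. For $d$ large enough, we can give each label its own ordering of $b_1,\dots,b_d$, with $b_1$ above $b_2$ exactly when $\delta=\star$. The first two crisp statements are:

(C1) The atoms $b_j(X)$ are ordered according to some label, and all lie above the chain $\mathit{top}_1(X)\succ\mathit{bot}_1(X)\succ\mathit{top}_2(X)\succ\mathit{bot}_2(X)$.

(C2) If $\mathit{top}_1(X)\succ\mathit{top}_1(Y)$, then $\mathit{bot}_2(X)\succ b_j(Y)$ for all $j$.

So, ignoring plugs, the atoms of each constant are consecutive. We write $X<Y$ for $\mathit{top}_1(X)\succ\mathit{top}_1(Y)$. This is a linear order on the constants, so equality is expressible too. Conditions on the label $(\delta(X),f_1(X),f_2(X))$ are also statements.

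The interval between $\mathit{top}_i(Y)$ and $\mathit{bot}_i(Y)$ is the *$i$-socket* of $Y$. We write $\pi_i(X,Y)$ for $\mathit{top}_i(Y)\succ\mathit{plug}_i(X)\wedge\mathit{plug}_i(X)\succ\mathit{bot}_i(Y)$. The other crisp statements are:

(C3) For $i=1,2$: if $f_i(Y)=1$, then $\neg\pi_i(X,Y)$.

(C4) If $X<Y$, then $\mathit{bot}_1(X)\succ\mathit{plug}_1(X)$.

(C5) Suppose $\pi_1(X,Y)$. If $X<Y$, then the target of $\delta(X)$ is the source of $\delta(Y)$. Otherwise, the target of $\delta(X)$ is final and the source of $\delta(Y)$ is initial.

(C6) Suppose $\pi_2(X,Y)$. If $\delta(X)$ idles, then $X=Y$. If $\delta(X)$ enqueues a symbol, then $X<Y$ and $\delta(Y)$ dequeues that symbol. If $\delta(X)$ dequeues, then $\delta(Y)$ enqueues.

(C7) If $X<Y$, and $\delta(X),\delta(Y)$ both enqueue or both dequeue, then $\mathit{plug}_2(X)\succ\mathit{plug}_2(Y)$.

Finally, the statements $f_1(X)=1$ and $f_2(X)=1$ have weight 1.

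We can change the flags of a constant by permuting its $b$-atoms among their positions. This affects only (C3) and the score. Summing over all flags therefore gives a factor $1$ for each $i$-socket that contains an $i$-plug, and a factor $1+t$ for each one that does not.

At $t=-1$, what remains is the number of admissible worlds in which every $i$-socket contains an $i$-plug and all flags are zero. There are $n$ disjoint $i$-sockets and $n$ $i$-plugs, so each $\pi_i$ is then the graph of a bijection. Such a world is determined by $(<,\delta,\pi_1,\pi_2)$, and every such tuple satisfying (C4)–(C7) occurs.

Fix one of the $n!$ orders $<$, and number the constants along it. Statement (C4) says that $\pi_1(x)>x$ for all $x<n$. By downward induction, this means that $\pi_1$ is the cycle $1\to2\to\dots\to n\to1$. Then (C5) says that $\delta$ is a path from an initial to a final state.

By (C6) and (C7), $\pi_2$ must fix the idle steps and exchange the $j$-th enqueue with the $j$-th dequeue, for every $j$. So $\pi_2$ is unique if it exists. It exists iff enqueues and dequeues are equally many, and the $j$-th enqueue precedes the $j$-th dequeue and has the same symbol. This says precisely that $\delta$ is a run.

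Each order thus contributes $G(n)+1$ worlds. Among them, $Q$ holds only in the one for the added run. □

**Proof of Theorem 2.** Apply Lemma 2 to the automaton of Lemma 1. Exact inference yields the rational function $Z_P(n;t)/Z_P(n,Q;t)$. After common factors $t+1$ are cancelled, its value at $t=-1$ is $G(n)+1$. To compute $F(m)$, take $k=\lceil\log_2m\rceil+O(1)$, query $n=3K^k$ and $n=3K^{k-1}$, and use Lemma 1(b). □

## 5 Eliminating Connectives via Modular Counting

Lemma 2 relies on cancellation and on forbidding configurations. Atomic crisp statements seem to offer neither, since they define a convex polytope. We recover both by reading its volume modulo a prime.

**Theorem 5** *Let $P$ be a unary two-variable PPLN, and let $t\ne0$ be rational. There are an odd integer $D$ and a crisp, atomic, two-variable PPLN $P^*$ over unary and binary predicates, with acyclic groundings, that have the following property. For all large $n$ such that $p=Dn+2$ is prime, there is a rational $\kappa_n$, computable in time polynomial in $n$, such that*

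$$\kappa_n\,L_{P^*}(n,Q^*)\equiv Z_P(n,Q;t)\pmod p$$

*for every query $Q$, including a tautology. Both sides lie in $\mathbb Z_{(p)}$, and $Q^*$ is obtained from $Q$ by renaming predicates.*

The proof needs two lemmas. The first shows that, modulo $p$, an integral can evaluate a polynomial at a point *outside* the region of integration. We write $[z^k]g$ for the coefficient of $z^k$ in $g$.

**Lemma 3** *Let $p$ be an odd prime.*

(a) *Let $2N<p$, and let $g\in\mathbb Z_{(p)}[z_1,\dots,z_N]$ have degree at most $2p-2$ in each variable. Then*

$$p^N\int_{-1<z_1<\dots<z_N<1}g\,dz\ \equiv\ \frac{2^N}{N!}\,[z_1^{p-1}\cdots z_N^{p-1}]\,g\pmod p.$$

(b) *If $\varepsilon=\pm1$ and $h$ is a polynomial over $\mathbb Z_{(p)}$ of degree less than $p$ in $z$, then $[z^{p-1}]\,(z-\varepsilon)^{p-1}h\equiv h|_{z=\varepsilon}\pmod p$.*

**Proof.** (a) The operator $f\mapsto p\int_{-1}^zf(s)\,ds$ sends $s^k$ to $p\,(z^{k+1}-(-1)^{k+1})/(k+1)$. On polynomials of degree less than $p^2-1$, it therefore keeps coefficients in $\mathbb Z_{(p)}$ and respects congruences. Modulo $p$, it annihilates $s^k$ unless $p$ divides $k+1$.

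Put $I_0=g$ and $I_j=p\int_{-1}^{z_{j+1}}I_{j-1}\,dz_j$, where $z_{N+1}=1$. The degree of $I_{j-1}$ in $z_j$ is at most $j(2p-1)-1<p^2-1$, so these remarks apply at each step. Let $g_j=[z_1^{p-1}\cdots z_j^{p-1}]\,g$. We claim that

$$I_j\equiv g_j\cdot(z_{j+1}^p+1)^j/j!.$$

This is trivial for $j=0$; assume it for $j-1$. All exponents in $(z_j^p+1)^{j-1}$ are multiples of $p$, and $g_{j-1}$ has degree at most $2p-2$ in $z_j$. So only the term $g_jz_j^{p-1}$ of $g_{j-1}$ survives the integration. The claim follows from

$$p\int_{-1}^zs^{p-1}(s^p+1)^{j-1}\,ds=(z^p+1)^j/j.$$

The case $j=N$ is (a).

(b) We have $(z-\varepsilon)^{p-1}\equiv(z^p-\varepsilon^p)/(z-\varepsilon)=\sum_{i<p}\varepsilon^iz^{p-1-i}$. □

**Gadgets.** The second lemma produces arbitrary polynomials from comparisons. Consider points of $[-1,1]$ of two kinds: *inputs* $\xi_1,\dots,\xi_\ell$, and *rungs* $h_1<h_2<\cdots$, all of which lie above the inputs.

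**Definition 4** A *branch* is a system of inequalities on these points, some private points, and a *port* $r$. It has one of two forms:

(i) a *leaf* has one private point $m$ with $a<m<r$, where $a$ is an input, $h_1$, or $h_2$;

(ii) a *node* has private points $s,m$ with $h_{2j-1}<s<h_{2j}$ and $s<m<r$, together with disjoint copies of branches $T_1,\dots,T_d$ ($d\ge0$), its *children*, whose ports are all set to $s$. The children use only rungs of index less than $2j-1$.

A *gadget* is a branch whose port is set to $1$, so that the topmost inequality $m<r$ can be dropped.

If $r$ lies above $h_1$ and above all rungs used by a branch $T$, then the feasible values of its private points have volume

$$V_T(r)=r-a\qquad\text{or}\qquad V_T(r)=\int_{h_{2j-1}}^{h_{2j}}(r-s)\prod_iV_{T_i}(s)\,ds,$$

respectively. This is a polynomial over $\mathbb Q$ in the port, the inputs, and the rungs. Let $\overline V_T$ be the result of the formal substitution $h_j=(-1)^j$. This substitution violates the order of the rungs, which is what allows cancellation.

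**Lemma 4** *For every $f\in\mathbb Q[\xi_1,\dots,\xi_\ell]$, there is a gadget $T$ with $\overline V_T=c\,f$ for some nonzero rational $c$.*

**Proof.** Call $f$ *realizable* if some branch has $\overline V_T(r)=c\,(r-f)$ with $c\in\mathbb Q\setminus\{0\}$. It suffices to show that every polynomial is realizable, since we can then realize $1-f$ and set $r=1$. A node whose children realize $f_1,\dots,f_d$ gives a nonzero rational multiple of

$$\int_{-1}^1(r-s)\prod_i(s-f_i)\,ds.$$

Leaves realize the inputs and $\pm1$. A node without children gives $2r$, so it realizes $0$. Since $\int_{-1}^1(r-s)(s\mp1)\,ds=\mp2(r\pm\frac13)$, both $\frac13$ and $-\frac13$ are realizable. By giving a node eight suitable children, we can thus insert the factor

$$\rho(s)=(s^2-1)^3\,(s^2-\tfrac19).$$

Let $\mu_j=\int_{-1}^1s^j\rho(s)\,ds$. The odd moments vanish by symmetry. Also $\mu_0=0$, because $\int_{-1}^1(1-s^2)^3ds=\frac{32}{35}$ and $\int_{-1}^1s^2(1-s^2)^3ds=\frac{32}{315}$. Hence $\mu_2=\int_{-1}^1(s^2-1)^3(s^2-\frac19)^2ds<0$.

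For realizable $f$ and $g$, we have

$$\int_{-1}^1(r-s)(s-f)(s-g)\rho(s)\,ds=\mu_2\,(r+f+g).$$

So $-(f+g)$ is realizable. The realizable polynomials therefore form an additive group, and it contains $\mathbb Z$. For realizable $f$ and an integer $k\ne0$, we have

$$\int_{-1}^1(r-s)(s-k)(s-f)(s+f)\rho(s)\,ds=-k\mu_2\Big(r-\frac{f^2-\mu_4/\mu_2}{k}\Big).$$

So $(f^2-\mu_4/\mu_2)/k$ is realizable. Subtracting the case $f=0$ shows that $f^2/k$ is realizable, and hence so is

$$\frac{fg}{k}=\frac{(f+g)^2-f^2-g^2}{2k}.$$

The realizable polynomials thus form a $\mathbb Q$-algebra that contains the inputs. □

**Proof of Theorem 5.** We build $P^*$ in three steps and then compute the volume of its order polytope. Atoms are identified with their coordinates.

*Step 1: the skeleton.* The *marked* predicates are unary. They are $u^-$ and $u^+$ for each predicate $u$ of $P$, and $h_1,\dots,h_{2J}$, where $J\geq1$ is large enough for the gadgets of Step 2. Their *signs* are $\varepsilon(u^\pm)=\pm1$ and $\varepsilon(h_j)=(-1)^j$. We add the statements

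$$u^+(X)\succ u^-(X),\qquad h_1(X)\succ u^+(Y),\qquad h_{j+1}(X)\succ h_j(X).\tag{1}$$

An atom $\alpha$ of $P$ is thus represented by an interval $[\alpha^-,\alpha^+]$. The query $Q^*$ replaces each $\alpha$ in $Q$ by $\alpha^+$.

*Step 2: the factors.* For atoms $\alpha,\beta$ of $P$, put

$$E(\alpha,\beta)=\tfrac12\big(\beta^+-\max(\alpha^-,\beta^+)\big).$$

We use factors of two kinds.

- For each ordered pair of predicates $u,v$ of $P$, with $\alpha=u(X)$ and $\beta=v(Y)$, there is a *separation factor*
$$S(\alpha,\beta)=\alpha^-+1+E(\alpha,\beta)+E(\beta,\alpha).$$
- For each $(\phi,w)\in P$, there is a *weight factor*. Regard the comparisons in $\phi$ as 0/1 variables. Take the multilinear polynomial that equals $t^w$ where $\phi$ is true and $1$ where it is false; for $w=\infty$, use the values $1$ and $0$ instead. Then replace each comparison $\alpha\succ\beta$ by $E(\alpha,\beta)$.

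Each factor has the variables $X,Y$, or $X$ alone. It is a fixed polynomial in inputs that are marked atoms or maxima of two marked atoms, and by (1) these inputs lie below $h_1(X)$.

Take the gadget that Lemma 4 provides for this polynomial, with rungs $h_j(X)$. Turn each private point into a fresh predicate whose arguments are the variables of the factor. Each inequality becomes an atomic statement, except that a lower bound by a maximum becomes two. Different groundings of a gadget have disjoint private atoms.

*Step 3: the pins.* For each marked predicate $z$, add $D$ fresh binary predicates, where $D$ is chosen below. Unless $z$ has the form $u^-$, add one fresh unary predicate as well. For each of the resulting atoms $o=o(X,Y)$ or $o=o(X)$, add the statement $o\succ z(X)$ if $\varepsilon(z)=1$, and $z(X)\succ o$ otherwise. With $p=Dn+2$, each ground atom $\alpha^-$ then has $p-2$ pins, and every other marked ground atom has $p-1$.

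All statements are crisp and atomic, and have at most two variables. To see that the groundings are acyclic, give the marked predicates values in $(-1,1)$ with $u^-<v^+<h_1<\dots<h_{2J}$ for all $u,v$. All gadgets and pins are then feasible. So we can give each predicate a single value in such a way that every statement holds.

*The volume.* Let $M$ be the number of ground atoms of $P^*$, and let $N$ be the number of marked ones. A *chamber* is an ordering of the marked ground atoms that satisfies (1), viewed as a simplex in $[-1,1]^N$. On a chamber $C$, each maximum equals a particular coordinate. Integrating out the unmarked atoms therefore leaves the polynomial

$$g_C=W_C\cdot\prod_\alpha(\alpha^-+1)^{p-2}\prod_z(z-\varepsilon(z))^{p-1}.$$

Here $\alpha$ ranges over the ground atoms of $P$, $z$ ranges over the marked ground atoms not of the form $\alpha^-$, and $W_C$ is the product of the volumes of all grounded gadgets. We have used that $p-1$ is even. Consequently,

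$$\frac{2^M}{M!}\,L_{P^*}(n,Q^*)=\sum_{C\models Q^*}\int_Cg_C.\tag{2}$$

A marked ground atom occurs in at most $2n$ groundings of each gadget. So $W_C$ has degree at most $D_0n$ in each variable, where $D_0$ depends on neither $n$ nor $D$. The ratio $N/n$ is also such a constant. Fix an odd $D\ge\max(D_0,2N/n)$. Then $2N<p$, and $W_C$ has degree less than $p$ in each variable.

Let $n$ be so large that all gadget polynomials have coefficients in $\mathbb Z_{(p)}$, and that $t$ and the constants $c$ from Lemma 4 are units of this ring. Lemma 3(a) now applies to each integral in (2). It remains to find the coefficient in $g_C$ of the monomial whose exponents all equal $p-1$.

We first extract the coefficient in the rung variables. By Lemma 3(b), this substitutes $h_j=(-1)^j$ in $W_C$. The result is $\gamma_n$ times the product of all grounded factors, where $\gamma_n$ is the product of the corresponding constants $c$.

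On every chamber, $E(\alpha,\alpha)=0$ identically, and so $S(\alpha,\alpha)=\alpha^-+1$. This factor occurs once for each $\alpha$, and raises the exponent $p-2$ to $p-1$. The product of the remaining factors still has degree less than $p$ in each variable. So Lemma 3(b) applies again, and evaluates this product at $\alpha^\pm=\pm1$.

On $C$, the polynomial $E(\alpha,\beta)$ is $\frac12(\beta^+-\alpha^-)$ if $\alpha^-$ lies above $\beta^+$, and is $0$ otherwise. It therefore evaluates to $1$ if the interval of $\alpha$ lies entirely above that of $\beta$, and to $0$ otherwise. For $\alpha\ne\beta$, it follows that $S(\alpha,\beta)$ evaluates to $1$ if the two intervals are disjoint, and to $0$ if they overlap.

Hence $C$ contributes only if all intervals are disjoint. In that case, they define a world $\lambda$ of $P$, and $C\models Q^*$ iff $\lambda\models Q$. Each $E(\alpha,\beta)$ evaluates to the truth value of $\alpha\succ\beta$ in $\lambda$. The weight factors thus multiply to $t^{\mathit{sc}(\lambda)}$ if $\lambda$ is admissible, and to $0$ otherwise.

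Each world $\lambda$ arises from $R_n=(2Jn)!/((2J)!)^n$ chambers, one for each interleaving of the $n$ chains of rungs. Multiplying (2) by $p^N$, we obtain

$$\frac{p^N2^M}{M!}\,L_{P^*}(n,Q^*)\equiv\frac{2^N}{N!}\,\gamma_nR_n\,Z_P(n,Q;t)\pmod p.$$

Since $2Jn\le N<p$, the numbers $2^N$, $N!$, $\gamma_n$, and $R_n$ are units. We can therefore take

$$\kappa_n=\frac{p^N\,2^{M-N}\,N!}{M!\,\gamma_nR_n}.$$

As $M=O(n^2)$, this number is computable in polynomial time. □

**Proof of Theorem 1.** Let $P$ and $Q$ be obtained from Lemma 2 for the automaton of Lemma 1, and apply Theorem 5 with $t=-1$. Let $k$ be large, and let $n\in[3K^k,6K^k]$ be such that $p=Dn+2$ is prime. Then

$$\kappa_nL_{P^*}(n)\equiv n!\,(G_k+1),\qquad\kappa_nL_{P^*}(n,Q^*)\equiv n!\pmod p.$$

As $n<p$, the number $n!$ is a unit. So $L_{P^*}(n)$ determines $G_k$ modulo $p$. The probability does too, since dividing the two congruences gives

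$$1/\Pr\nolimits_{P^*,n}(Q^*)\equiv G_k+1\pmod p.$$

Because $D$ is odd, the prime number theorem for progressions applies. The logarithm of the product of all these primes is asymptotic to $3DK^k/\varphi(D)\ge3K^k$. By Lemma 1(a), the product exceeds $G_k$ for large $k$.

With either oracle, the Chinese remainder theorem thus yields $G_k$ in time $2^{O(k)}$, and likewise $G_{k-1}$. By Lemma 1(b), taking $k=\lceil\log_2m\rceil+O(1)$ gives $F(m)$ in polynomial time. This proves (b) and the hardness in (a). Membership in #P₁ holds because a machine can guess a world and check it.

For (c), let $P'$ be $P^*$ with all weights replaced by 1. Its worlds of maximum score are exactly the admissible worlds of $P^*$, which exist by acyclicity. Hence

$$\lim_{t\to\infty}\frac{Z_{P'}(n,Q^*;t)}{Z_{P'}(n;t)}=\Pr\nolimits_{P^*,n}(Q^*).$$

This limit can be read off the leading terms of the answer for $P'$. □

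## 6 Tractable Cases via Dynamic Programming

In the remaining fragments, different constants interact only through single comparisons. These can be tallied while a world is being built.

**Proof of Theorem 3.** Call a ground atom *relevant* if it contains at most one distinct constant or occurs in $Q$. The other atoms occur in no grounding. If $r$ atoms are relevant, the others contribute only the factor $|\mathcal H_n|!/r!$, so we discard them.

Call a constant *named* if it occurs in $Q$. Call a relevant atom *shared* if it is nullary or contains a named constant. There are boundedly many shared atoms, and each unnamed constant owns boundedly many further atoms.

We build a world from the top down. The *profile* of an unnamed constant is the sequence of shared atoms and own atoms placed so far, with the constant replaced by a placeholder. A *state* records the sequence of shared atoms placed, and the number of unnamed constants with each profile. The number of profiles is bounded, so there are $n^{O(1)}$ states.

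A step either places a shared atom, or selects a profile and places a specified atom of one constant with that profile. In the second case, its multiplicity is the number of such constants.

When an atom $A$ is placed, we settle all groundings of atomic statements that have the form $A\succ B$. Such a grounding is true iff $B\ne A$ and $B$ is still unplaced. Each atom of a statement has at most one variable, so the state and the step determine how many of these groundings are true and how many are false. The step receives the corresponding power of $t$, or weight zero if a crisp grounding fails.

The non-atomic statements have at most one variable. A final state therefore determines how many of their groundings hold, and also whether $Q$ holds. Summing the weights of all paths through the acyclic graph of states gives both partition functions. All exponents and coefficient lengths are polynomially bounded. □

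**Proof of Corollary 4.** The two stated cases fall under Theorem 3. Every other case contains the PPLN of Theorem 1 or that of Theorem 2. □

## 7 Related Work

The #P-hardness results for PPLNs in [10] take the network as input and use clauses. Brightwell and Winkler [4] proved that counting linear extensions is #P-complete. Dittmer and Pak [6] extended this to posets of height two, incidence posets, and posets of dimension two. Liu and Meng [9] recently proved #P-completeness for every finite language of ordering constraints that has a nontrivial predicate. All these reductions write the instance into the poset or the constraints. In Theorem 1, the only input is $n$. The poset has bounded height, and the permutations of the constants act on its elements with boundedly many orbits. To our knowledge, no hardness result was known for such a sequence.

In lifted inference, two-variable model counting is tractable [17, 18], also with one linear order [15]. It is #P₁-hard with three variables [2], or with two variables and two linear orders [14]. Theorem 2 is close in spirit to the last result, since one order on atoms induces several orders on constants, and we regard it mainly as a stepping stone. These hardness proofs rely on Boolean connectives. Theorem 1 uses no negation, disjunction, equality, or finite weights in parts (a) and (b). In Markov logic, the corresponding restriction would make all atoms independent.

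Several ingredients of our proof have precedents. Padding a poset with about $p$ extra elements and applying the Chinese remainder theorem is the method of [4, 6]. The use of inserted elements to represent linear factors appears in the Selberg posets studied by Kim and Stanton [8]. Coefficients of $z^{p-1}$ serve as integrals over $\mathbb F_p$ in the work of Rimányi and Varchenko [12]. What we add is a way to realize arbitrary polynomials by comparisons (Lemma 4), and a simulation that needs only two variables (Theorem 5).

Finally, enumerative combinatorics asks which counting sequences can be computed in time polynomial in $n$; see Pak's survey [11]. Garrabrant and Pak [7] encoded automata in the parity of numbers of pattern-avoiding permutations, which is a similar use of congruences. Theorem 1(a) gives a sequence of numbers of linear extensions that has no such algorithm unless E = NE.

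## 8 Summary and Outlook

A bound on the number of non-ground statements does not make exact inference in PPLNs tractable, unless #P₁ ⊆ FP. Two variables and binary predicates suffice for hardness, even when all statements are consistent single comparisons. The reason is that, modulo primes, such comparisons can express all Boolean conditions on the order of unary atoms.

Two questions remain open. First, Theorem 1(c) and Theorem 2 use the transcendence of $e$. We have not shown that atomic PPLNs remain hard when all weights are finite logarithms of fixed rationals. Second, $P^*$ has a large number of predicates, and Corollary 4 classifies fragments rather than individual networks. It would be interesting to find a small hard example, and to identify further tractable networks with binary predicates.
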